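# The Asymptotic Number of Scalarizations for Pareto-Optimal Security Strategies in Gaussian Multicriteria Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many scalarized games yield all the Pareto-optimal security strategies of a player in a zero-sum multicriteria matrix game. This paper determines how many are needed, and how their weight vectors are distributed, when the game is large and random. The game has a fixed number $n\ge2$ of criteria, $p$ rows, $q$ columns, and independent standard normal payoffs, and $q/p$ tends to a positive finite limit. The expected minimum number of scalarizations is proved to be asymptotic to $Cp^{3(n-1)/2}$. The constant $C$ is an explicit curvature integral over a smooth convex surface, to which the rescaled Pareto frontier converges locally in probability. The limiting mean distribution of the weight vectors is obtained, and the order $p^{3(n-1)/2}$ is shown to hold in probability as well.

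**Key Words.** Multicriteria games, Pareto-optimal security strategies, scalarization, random games, parametric linear programming, random polyhedra.

## 1. Introduction

Matrix games with vector payoffs go back to Blackwell (Ref. 1) and Shapley (Ref. 2). Ghose and Prasad (Ref. 3) proposed to judge a mixed strategy by the level that it guarantees in each criterion separately. A strategy whose vector of levels cannot be improved is a Pareto-optimal security strategy (POSS). Ghose (Ref. 4) proved that the guaranteed vectors form a polyhedron, and deduced that finitely many strictly positive scalarizations produce every POSS. He singled out the identification of these scalarization vectors as a major question. The POSS were later described through vector linear programs (Refs. 5 and 6). This gives algorithms, but it does not say how long the list of vectors is or where its members lie.

A parametric linear program can have exponentially many breakpoints (Ref. 7), so it is natural to ask what happens typically. We answer this for $p\times q$ games with $n$ independent Gaussian criteria, where $n$ is fixed and $p,q$ grow proportionally. The shortest list has expected length asymptotic to $Cp^{3(n-1)/2}$, and we compute both $C$ and the limiting mean distribution of the list. I am not aware of an earlier determination of even the order of growth, for any $n\ge2$.

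The closest counting results concern other models of random linear programs. Borgwardt (Ref. 8) studied two-dimensional shadows under rotational symmetry, and Küfer (Ref. 9) studied efficient vertices for several objectives. Their asymptotic results let the number of constraints grow in a fixed dimension. Haimovich (Ref. 10) treated sign-invariant programs, and polynomial bounds for two-dimensional shadows of perturbed programs are given in Refs. 11–13. For random games with one criterion, Berg and Engel (Ref. 14) found the limiting value and strategies by the replica method; see Refs. 15 and 16 for recent rigorous results. Our limit surface extends their picture to several criteria, and its equations are those suggested by Gordon's comparison method (Ref. 17). Counting requires finer information, because a typical facet is smaller than the surface by a factor of at least the order $p^{3/2}$.

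We count by the classical method of Blaschke–Petkantschin and Kac–Rice (Refs. 18 and 19). Two further steps make an exact evaluation possible. First, the introduction of two auxiliary radii turns the integrand into a product of one-dimensional Gaussian factors. Second, the resulting integral is compared with one whose value is known, because a scalar game almost surely has exactly one saddle point.

Section 2 reduces the problem to counting facets. Section 3 constructs the limit surface and states the main results, Theorems 3.2 and 3.3. Section 4 derives exact formulas, which are evaluated in Section 5. An example and conclusions follow in Sections 6 and 7.

## 2. Definitions and Preliminary Results

Let $A(1),\dots,A(n)$ be real $p\times q$ matrices, and put $d=n-1$. We write $\Delta_p$ for the probability simplex in $R^p$, $\mathbf 1$ for a vector of ones, and $|\cdot|$ for the Euclidean norm. Inequalities between vectors are componentwise.

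The minimizing player P1 chooses $x\in\Delta_p$. His security level vector $\bar J(x)$ has components
$$\bar J_k(x)=\max_j\,(x^TA(k))_j .$$
The strategy $x$ is a POSS if $\bar J(x')\le\bar J(x)$ implies $\bar J(x')=\bar J(x)$. Put $S^E=\bar J(\Delta_p)+R^n_+$. For $\alpha\in\Delta_n$, the minimax strategies of the scalarized game P1$(\alpha)$ of Ref. 4 are the minimizers of $\alpha\cdot\bar J(x)$. It is proved there that $S^E$ is a polyhedron, and that $x$ is a POSS if and only if it is such a minimizer for some $\alpha>0$.

**Definition 2.1.** A set of strictly positive vectors in $\Delta_n$ is *complete* if every POSS is a minimax strategy of P1$(\alpha)$ for some member $\alpha$. The least size of a complete set is denoted by $N$.

The faces of $S^E$ exposed by strictly positive vectors are exactly its bounded faces, and their points are the security level vectors of the POSS. A face that contains a relative interior point of another face contains all of it. Hence a set is complete if and only if it exposes every maximal bounded face, and $N$ is the number of these faces. In particular, every complete set contains the normal of each bounded facet. Let $F$ be the number of bounded facets.

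Write $M=[A(1),\dots,A(n)]$, and let $k(j)$ be the block containing column $j$. Define the $nq\times n$ matrix $\Pi$ by $(\Pi v)_j=v_{k(j)}$. Sets used as subscripts select rows and columns. Put
$$\mathcal X=\{(x,v):x\in\Delta_p,\ s:=\Pi v-M^Tx\ge0\},$$
$$\mathcal Y=\{(y,\sigma):y\in\Delta_{nq},\ My\ge\sigma\mathbf 1\}.$$
The set $S^E$ is the projection of $\mathcal X$. Minimizing $\alpha\cdot v$ on $\mathcal X$ is dual to maximizing $\sigma$ on $\mathcal Y$ subject to $\Pi^Ty=\alpha$.

Let $\mathcal X(I,J)$ be the face on which $x=0$ off $I$ and $s=0$ on $J$. Let $\mathcal Y(I,J)$ be the face on which $y=0$ off $J$ and $(My)_i=\sigma$ on $I$. A point of $\mathcal Y$ has *type* $(I,J)$ if $I$ is its set of tight rows and $J$ is the support of $y$. If $\mathcal X(I,J)$ is then nonempty, complementary slackness shows that it is the whole optimal set for $\alpha=\Pi^Ty$.

**Definition 2.2.** A pair $(I,J)$ is a *basis* if $|I|=|J|$, the set $J$ meets every block, and both $\mathcal X(I,J)$ and $\mathcal Y(I,J)$ are nonempty.

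**Theorem 2.1.** Let $n\ge1$, and let the entries of $M$ have a joint density. Almost surely, the following hold.

(i) At every point of $\mathcal X$ and of $\mathcal Y$, the active constraints are linearly independent.

(ii) Bases correspond bijectively to bounded facets of $S^E$. For a basis, $\mathcal X(I,J)$ is a simple $d$-dimensional polytope which projects bijectively onto the facet.

(iii) If $F_{\mathcal K}$ is the number of bases of the game restricted to the criteria in $\mathcal K$, then
$$0\le N-F\le\sum_{\emptyset\ne\mathcal K\subsetneq\{1,\dots,n\}}q^{\,n-|\mathcal K|}F_{\mathcal K}.\tag{1}$$

**Proof.** (i) Consider a point of $\mathcal X$ with support $I$ and tight columns $J$. A dependence gives $y\ne0$ with $\Pi_J^Ty=0$ and $M_{IJ}y=\sigma\mathbf 1$. Multiplication by $x$ gives $\sigma=0$. Thus the restriction of $M_{IJ}$ to $\ker\Pi_J^T$ is not injective. It is not surjective either, since its range is orthogonal to $x$. This has probability zero. For $\mathcal Y$, use the restriction of $M_{IJ}^T$ to $\mathbf 1^\perp$ in the same way.

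Consequently, different pairs give different nonempty faces, and these have dimensions
$$\dim\mathcal X(I,J)=d+|I|-|J|,\qquad \dim\mathcal Y(I,J)=|J|-|I|.\tag{2}$$

(ii) For a basis, $\mathcal Y(I,J)$ is a point of type $(I,J)$, and $\alpha=\Pi^Ty>0$. The optimal set $\mathcal X(I,J)$ has dimension $d$. It projects injectively because $M_{IJ}$ is almost surely invertible. Different bases have different optimal sets, and so give different facets. Conversely, a dual optimum for the normal of a bounded facet has a type with $\dim\mathcal X(I,J)\ge d$. By (2), this type is a basis.

(iii) Take a maximal bounded face which is not a facet, a vector $\alpha>0$ exposing it, and a dual optimum of type $(I,J)$. Then $\mathcal Y(I,J)$ is a simple polytope of dimension $r=|J|-|I|\ge1$. A relative interior point of one of its facets has type $(I\cup\{i\},J)$ or $(I,J\setminus\{j\})$, and its weight vector exposes a strictly larger face of $S^E$. By maximality, that vector has a zero component. So the second case holds, and $j$ is the only member of $J$ in its block.

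Passing to a vertex of $\mathcal Y(I,J)$ therefore deletes $r$ such columns and leaves a basis for the other $n-r$ criteria. That basis and the $r$ columns determine the original face. □

For one criterion, the theorem says that there is exactly one basis. The saddle point is then unique, its supports have equal size, and all inequalities off the supports are strict.

## 3. Limit Surface and Main Theorems

From now on we make the following assumption.

**(G)** The number $n\ge2$ is fixed, all entries of $M$ are independent standard normal variables, and $p\to\infty$ with $q/p\to\kappa\in(0,\infty)$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
$$m_r(\beta)=\int_0^\infty\xi^r\varphi(\xi-\beta)\,d\xi,\qquad r=0,1,2 .$$
Then $m_0=\Phi$, $m_1'=m_0$, $m_2'=2m_1$, $m_2-\beta m_1=m_0$, and $m_1^2<m_0m_2$. For $\beta\in R$ and $\theta\in R^n$, define
$$a=\sqrt{m_2(\beta)},\qquad \mu=m_1(\beta)/a,\qquad \ell=\Phi(\beta),$$
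$$b=\Big(\kappa\sum_km_2(-\theta_k)\Big)^{1/2},\qquad \nu_k=\kappa m_1(-\theta_k)/b,\qquad \ell_k=\kappa\Phi(-\theta_k).$$
Write $\boldsymbol\nu=(\nu_k)$, $\nu=\sum_k\nu_k$, and $L=\operatorname{diag}(\ell_k)$. The identities above give
$$\beta\mu=a-\ell/a,\qquad \boldsymbol\nu\cdot\theta=\sum_k\ell_k/b-b.\tag{3}$$
The *limit surface* consists of the points $\bar v=\theta/\mu$ for which
$$\ell=\sum_k\ell_k=ab.\tag{4}$$

A vector $h\in R^d$ is identified with $(h,0)\in R^n$. Given $\alpha\in\Delta_n$, we put $\eta(h)=h-(\alpha\cdot h)\mathbf 1$, which parametrizes $\alpha^\perp$.

**Theorem 3.1.** For each $t\in R^d$, exactly one solution $(\beta,\theta)$ of (4) has $\bar v\in t+R\mathbf 1$, and it depends smoothly on $t$. Write $\bar v=t+\rho(t)\mathbf 1$ and $\alpha(t)=\boldsymbol\nu/\nu$. Then $\nabla\rho=-(\alpha_1,\dots,\alpha_d)$ and
$$\nabla^2\rho=\frac{\mu}{b\nu}\,\mathcal Q,\tag{5}$$
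where $\mathcal Q$ is the positive-definite matrix given by
$$h^T\mathcal Qh=\eta^TL\eta-\frac{(\bar v^TL\eta)^2}{\tau^{-2}+\bar v^TL\bar v-\beta^2},\qquad \eta=\eta(h),\quad \tau^2=1-\frac{\mu^2}{\ell}.\tag{6}$$

**Proof.** We have $a'=\mu$ and $\mu'=(\ell-\mu^2)/a>0$, and $\beta\mapsto\mu$ maps $R$ onto $(0,1)$. The function $f(\mu)=a-\beta\mu=\ell/a$ is positive, tends to zero at both endpoints, and has derivative $-\beta$. Also
$$\nabla b=-\boldsymbol\nu,\qquad \nabla^2b=(L-\boldsymbol\nu\boldsymbol\nu^T)/b .$$
This Hessian is positive definite, since $\sum_k\nu_k^2/\ell_k<1$.

For fixed $v$, the function $\mu\mapsto b(\mu v)-f(\mu)$ thus has a positive second derivative. Its first derivative $\beta-\boldsymbol\nu\cdot v$ runs from $-\infty$ to $\infty$. So its minimizer is unique and smooth in $v$, and its minimum $\Psi(v)$ has gradient $-\mu\boldsymbol\nu<0$.

Let $v=t+\rho\mathbf 1$. For large $\rho$, we have $\Psi(v)\le b(v/2)-f(1/2)<0$. For large $-\rho$, we have $\Psi(v)>0$: indeed, $b(\mu v)\ge b(0)>f(\mu)$ for small $\mu$, while $b(\mu v)\to\infty$ uniformly for the other $\mu$. Hence $\Psi$ has exactly one zero on the line, and it is smooth in $t$. By (3), the conditions $b=f$ and $\beta=\boldsymbol\nu\cdot v$ are together equivalent to (4). The formula for $\nabla\rho$ follows from that for $\nabla\Psi$.

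Let a dot denote differentiation in the direction $h$. Then $\dot{\bar v}=\eta$ and $\dot\theta=\mu\eta+\dot\mu\bar v$. Differentiating $\beta=\boldsymbol\nu\cdot\bar v$, and using $ab=\ell$ and $\boldsymbol\nu\cdot\eta=0$, gives
$$\dot\mu\,(\tau^{-2}+\bar v^TL\bar v-\beta^2)=-\mu\,\bar v^TL\eta .$$
Moreover,
$$h^T\nabla^2\rho\,h=-\dot\alpha\cdot\eta=\eta^TL\dot\theta/(b\nu).$$
These prove (5). The Cauchy–Schwarz inequality for $L-\boldsymbol\nu\boldsymbol\nu^T$ gives
$$(\bar v^TL\eta)^2\le(\bar v^TL\bar v-\beta^2)\,\eta^TL\eta,$$
so $\mathcal Q$ is positive definite. □

With all quantities evaluated at the solution belonging to $t$, define
$$\lambda(t)=c_n\left[\sqrt{\mu\nu}\,\Big(\sqrt a\,\varphi(\beta)+\kappa\sqrt b\sum_k\varphi(\theta_k)\Big)\right]^{d}\sqrt{\det\nabla^2\rho(t)},\tag{7}$$
where
$$c_n=\frac{\Gamma(n/2)^2}{\pi\,\Gamma(n)^2}.$$

**Theorem 3.2.** Under (G), the function $\lambda$ is positive and integrable, and
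$$\mathbb E N\sim p^{3(n-1)/2}\int_{R^{n-1}}\lambda(t)\,dt .$$
More generally, let $\mathcal A$ be a measurably chosen complete set of least size. For every continuous function $\psi$ on $\Delta_n$,
$$p^{-3(n-1)/2}\ \mathbb E\sum_{\alpha\in\mathcal A}\psi(\alpha)\longrightarrow\int_{R^{n-1}}\psi(\alpha(t))\,\lambda(t)\,dt.\tag{8}$$

The boundary of $\sqrt p\,S^E$ is described by the function
$$\rho_p(t)=\min\{\rho:\ t+\rho\mathbf 1\in\sqrt p\,S^E\}.$$

**Theorem 3.3.** Under (G), the following hold.

(i) On each compact subset of $R^{n-1}$, $\sup|\rho_p-\rho|\to0$ in probability.

(ii) For every $\varepsilon>0$, there is $B>1$ such that, for all large $p$,
$$\mathbb P\big(B^{-1}\le N/p^{3(n-1)/2}\le B\big)\ge1-\varepsilon .$$

**Remark 3.1.** The number $N$ is unchanged when a criterion is shifted or multiplied by a positive constant. The statements about $N$ therefore allow each criterion its own mean and positive variance. For the other player, replace $(p,\kappa)$ by $(q,1/\kappa)$.

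## 4. Exact Counting Formulas

We use the following known form of the Kac–Rice formula. Determinants of maps between subspaces are taken in orthonormal bases, and $du$ denotes surface measure.

**Theorem 4.1.** Let $W$ be an $r\times m$ matrix of independent normal variables with variance one and arbitrary means. Let $C$ be a fixed $r\times(r+1-m)$ matrix of full column rank, possibly with no columns. Let $f_u$ be the density of $Wu$. For measurable $G\ge0$,
$$\mathbb E\sum_{\substack{(u,c):\ |u|=1\\ Wu=Cc}}G(u,c,W)=\iint f_u(Cc)\,\mathbb E\Big[\,|\det(W|_{u^\perp},C)|\,G\ \Big|\ Wu=Cc\Big]\,dc\,du .$$

**Proof.** Project $W$ on the orthogonal complement of the range of $C$, obtaining an $(m-1)\times m$ matrix $W'$. By the linear Blaschke–Petkantschin formula (Ref. 18, Theorem 7.2.1), Lebesgue measure on such matrices, counted once for each of the two unit null vectors $u$, equals $|\det W'|_{u^\perp}|\,d(W'|_{u^\perp})\,du$. The remaining component of $Wu$ equals $Cc$, which contributes $\sqrt{\det C^TC}\,dc$. The product of these two Jacobians is the stated determinant. □

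**Definition 4.1.** Let $0\le e\le d$. A *configuration of excess* $e$ consists of a nonempty set $I$ of rows, a set $J$ of $l=|I|+e$ columns, and vectors
$$X\in(0,\infty)^I,\qquad Y\in(0,\infty)^J,\qquad\theta\in R^n .$$
Let $J_k$ be the part of $J$ in block $k$, and let $l_k=|J_k|$. With a configuration we associate
$$\hat a=|X|,\quad \hat b=|Y|,\quad u=X/\hat a,\quad z=Y/\hat b,\quad \hat\mu=\mathbf 1\cdot u,\quad \hat\nu=\mathbf 1\cdot z,$$
$$v=\theta/\hat\mu,\qquad \beta=z\cdot\Pi_Jv,\qquad \hat\alpha=\Pi_J^Tz/\hat\nu,\qquad t_k=\sqrt p\,(v_k-v_n).$$

The strategies represented are $x=u/\hat\mu$ and $y=z/\hat\nu$; the radii $\hat a,\hat b$ are auxiliary. Note that $1\le\hat\mu\le\sqrt p$. Let $\Lambda_e$ be the measure $(\hat a+\hat b)f_{\beta,\theta}\,dX\,dY\,d\theta$, summed over $I,J$, where
$$f_{\beta,\theta}=\Phi(-\beta)^{p-|I|}\prod_{i\in I}\varphi(X_i-\beta)\prod_{j\notin J}\Phi(\theta_{k(j)})\prod_{j\in J}\varphi(Y_j+\theta_{k(j)}).\tag{9}$$

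We next attach weights to a configuration. Choose a set $I^0$ of $e$ rows outside $I$ and a set $J^0$ of columns outside $J$. Put $I'=I\cup I^0$, and extend $u$ by zero to $I'$. Let $\mathbb E'$ denote expectation conditional on the compatible equations
$$M_{I',J\cup J^0}^Tu=\Pi_{J\cup J^0}\theta,\qquad M_{I'J}\,z=\beta\mathbf 1.\tag{10}$$
Let $\tilde M$ be $M-\mathbf 1(\Pi v)^T$ restricted to the rows $I'$. Under (10), $\tilde M_{I'J}$ annihilates $z$ and has its range in $u^\perp$. Its restriction $K:z^\perp\to u^\perp$ has the form
$$K=Z-(\mathbf 1-\hat\mu u)g^T,\qquad g=\Pi_Jv-\beta z,\tag{11}$$
where $Z$ is a standard Gaussian matrix of order $l-1$. For $e=0$, put
$$w_*=(\sqrt p/\hat\mu)^d\,\hat\nu\;\mathbb E'(\det K)^2/(l-1)!.\tag{12}$$

Now let $|J^0|=d-e$, and form $\eta(h)$ with the weight $\hat\alpha$. Then $\mathcal Eh:=\Pi_J\eta(h)$ lies in $z^\perp$. Define a $d\times d$ matrix $D$ by
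$$Dh=\big(\xi_{I^0},\ (\Pi\eta(h)-\tilde M^T\xi)_{J^0}\big),\qquad \xi=K^{-T}\mathcal Eh.\tag{13}$$

Fix $h^0\in R^d\setminus\{0\}$ such that, almost surely and for all $p,q$, the function $\sum_kh^0_k(v_k-v_n)$ has a unique minimizer on every bounded facet. By Fubini's theorem, almost every $h^0$ will do. Let $\chi$ be the indicator that $h^0$ lies in the cone generated by the rows of $D$. If $J$ meets every block, put
$$w_e=\hat\nu\sum_{\substack{|I^0|=e\\|J^0|=d-e}}\left(\frac{\hat a\,\varphi(\beta)}{\Phi(-\beta)}\right)^{e}\prod_{j\in J^0}\frac{\varphi(\theta_{k(j)})}{\Phi(\theta_{k(j)})}\cdot\frac{\mathbb E'[(\det K)^2|\det D|\,\chi]}{(l-1)!}.\tag{14}$$
Otherwise, put $w_e=0$.

**Theorem 4.2.** (i) For bounded measurable $\psi$, with $\alpha\in\Delta_n$ denoting the normal of a facet,
$$\mathbb E\sum_{\text{bounded facets}}\psi(\alpha)=\sum_{e=0}^d\int\psi(\hat\alpha)\,w_e\,d\Lambda_e.\tag{15}$$

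(ii) For $t\in R^d$, let $(x,y)$ be the saddle point of the scalar game $M-\mathbf 1(\Pi t)^T/\sqrt p$, with supports $I,J$. The image of $\mathbb P\otimes dt$ under
$$(M,t)\mapsto\big(I,\ J,\ x/|x|,\ y/|y|,\ (t+\rho_p(t)\mathbf 1)/\sqrt p\big)$$
equals the image of $w_*\Lambda_0$ under $(I,J,u,z,v)$. In particular, the $t$-marginal of $w_*\Lambda_0$ is Lebesgue measure.

Given these data, $K$ has the law (11) reweighted by $(\det K)^2$. The columns $M_{Ij}$, $j\notin J$, are independent of $K$ and of each other, and are standard normal vectors conditioned on $u\cdot M_{Ij}<\theta_{k(j)}$.

**Proof.** We begin with (ii). The value of the scalar game is $\rho_p(t)/\sqrt p$. Fix $t$ and $|I|=|J|=l$. Up to a null event, these sets are the supports exactly when (10), with $I^0=J^0=\emptyset$, has a solution with positive unit vectors $u,z$, with
$$\theta=\hat\mu t/\sqrt p+\theta_n\mathbf 1,$$
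and with the appropriate strict inequalities off $I$ and $J$.

Apply Theorem 4.1 to $M_{IJ}^T-(\Pi_Jt)\mathbf 1^T/\sqrt p$ and $C=\mathbf 1$. The density factor is $\prod_{j\in J}\varphi(\theta_{k(j)})$. After this conditioning, $\tilde M_{IJ}$ is a noncentered Gaussian map from $R^J$ to $u^\perp$. Since $\mathbf 1\notin u^\perp$, the vector $M_{IJ}z$ is constant exactly when $\tilde M_{IJ}z=0$. Apply Theorem 4.1 to this map, with $C$ empty. The second density factor is
$$(2\pi)^{-(l-1)/2}\exp\big(-\beta^2(l-\hat\mu^2)/2\big)=\varphi(\beta)^l/\varphi(\beta\hat\mu).$$

The second Jacobian is $|\det K|$. By column operations, the first is
$$|\det(\tilde M_{IJ}^T|_{u^\perp},\mathbf 1)|=\hat\nu\,|\det K| .$$
The strict inequalities involve independent entries. Each has probability $\Phi(-\beta)$ for a row and $\Phi(\theta_{k(j)})$ for a column. Also $dt\,d\theta_n=(\sqrt p/\hat\mu)^d\,d\theta$.

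Now introduce radii $\hat a,\hat b>0$ with the density
$$\frac{(\hat a\hat b)^{l-1}\exp(-\hat a\hat b)}{(l-1)!}\,(\hat a+\hat b)\,\varphi(\hat a-\hat b-\beta\hat\mu).\tag{16}$$
It integrates to one, as is seen in the coordinates $\hat a\hat b$ and $\hat a-\hat b$. Since $\hat a\hat\mu=\mathbf 1\cdot X$ and $\hat b\beta\hat\mu=Y\cdot\Pi_J\theta$, we have
$$\exp(-\hat a\hat b)\,\frac{\varphi(\hat a-\hat b-\beta\hat\mu)}{\varphi(\beta\hat\mu)}=\exp\Big(-\frac{|X|^2}2+\beta\,\mathbf 1\cdot X-\frac{|Y|^2}2-Y\cdot\Pi_J\theta\Big).\tag{17}$$
Finally, $(\hat a\hat b)^{l-1}d\hat a\,d\hat b\,du\,dz=dX\,dY$. Multiplying the factors gives $w_*\,d\Lambda_0$. The conditional laws follow because Theorem 4.1 allows an arbitrary test function of the matrix.

For (i), count each basis $(I',J)$ at the vertex of $\mathcal X(I',J)$ selected by $h^0$. Exactly $d$ further constraints are active there: $x_i=0$ on a set $I^0\subset I'$, and $s_j=0$ on a set $J^0$ disjoint from $J$. Put $I=I'\setminus I^0$ and $e=|I^0|$. By Theorem 2.1, such pairs of a basis and a vertex are precisely the solutions of (10) with $u>0$ on $I$, $z>0$, and all other inequalities strict.

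Apply Theorem 4.1 first to $M_{I,J\cup J^0}^T$ and $C=\Pi_{J\cup J^0}$, and then to $\tilde M_{I'J}$ as before. The first Jacobian is the absolute determinant of
$$(\xi,\eta)\mapsto\big((M^T\xi-\Pi\eta)_{J\cup J^0},\ \xi_{I^0}\big),\qquad \xi\in u^\perp\subset R^{I'},\quad\eta\in R^n .$$
Substitute $\eta=\eta(h)+c\mathbf 1+(\mathbf 1\cdot\xi)v$. This preserves volume and replaces $M$ by $\tilde M$. The component of the output along $z$ becomes $-\hat\nu c$. Taking a Schur complement shows that the Jacobian is $\hat\nu|\det K||\det D|$.

Along the facet, a displacement $\eta(h)$ of $v$ corresponds to the displacement $\xi-(\mathbf 1\cdot\xi)x$ of $x$, with $\xi$ as in (13). Hence $Dh$ is the change in the $d$ further active constraints. The vertex is therefore the selected one exactly when $\chi=1$.

Use (16) and (17) again. Since $X$ now has $l-e$ coordinates, a factor $\hat a^e$ remains. The rows in $I^0$ and the columns in $J^0$ contribute densities in place of the probabilities in (9). This gives (14) and (15). □

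## 5. Asymptotic Evaluation

In this section $p$ is large. The letters $c,C$ denote positive constants depending only on $n$ and $\kappa$. The constant $C_0$ below is fixed in the proof of Theorem 5.1.

**Definition 5.1.** A configuration is *relevant* if $J$ meets every block or $|t|\le\log p$. It is *regular* if
$$|\beta|\le C_0,\qquad|\min_k\theta_k|\le C_0,\qquad|t|\le\log^2p,$$
and each of the following differences has absolute value at most $p^{-1/5}$:
$$\frac lp-\Phi(\beta);\qquad\frac1p\sum_{i\in I}X_i^r-m_r(\beta),\quad r=1,2;$$
$$\frac1p\sum_{j\in J_k}Y_j^r-\frac qp\,m_r(-\theta_k),\quad r=0,1,2,\quad k=1,\dots,n .$$

For a regular configuration, $\hat a,\hat b,\hat\mu,\hat\nu$ lie between $c\sqrt p$ and $C\sqrt p$. Also $l$, $p-l$, and each $q-l_k$ are at least $cp$.

**Theorem 5.1.** (i) For every fixed $m$, the $\Lambda_e$-integral of $(p+|\theta|+\hat a+\hat b)^m$ over the relevant configurations which are not regular tends to zero.

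(ii) Along a sequence of regular configurations with $t\to t^*$, the pair $(\beta,\theta)$ tends to the solution of (4) belonging to $t^*$. Moreover,
$$(\hat a,\hat b,\hat\mu,\hat\nu)/\sqrt p\to(a,b,\mu,\nu),\qquad l_k/p\to\ell_k,\qquad\hat\alpha\to\alpha(t^*).$$

**Proof.** (i) We first replace $\beta$ by a free parameter $\beta'$. The bound $\varphi(\beta')/\Phi(-\beta')\le1+|\beta'|$ gives
$$|\partial_{\beta'}\log f_{\beta',\theta}|\le\mathbf 1\cdot X+p(1+|\beta'|).$$
Thus $f_{\beta,\theta}\le3f_{\beta',\theta}$ whenever $|\beta'-\beta|\le[\mathbf 1\cdot X+p(2+|\beta|)]^{-1}$. Averaging over $\beta'$ yields
$$f_{\beta,\theta}\le3\,[\mathbf 1\cdot X+p(2+|\beta|)]\int_{|\beta'-\beta|\le1/p}f_{\beta',\theta}\,d\beta'.\tag{18}$$

For fixed $(\beta',\theta)$, the function $f_{\beta',\theta}$ is the probability density of
$$X=(\beta'\mathbf 1+H)_+,\qquad Y=(G-\Pi\theta)_+,\tag{19}$$
together with their supports. Here $H\in R^p$ and $G\in R^{nq}$ are independent standard normal vectors. Given $G,H$, let $\mathcal B$ be the set of $(\beta',\theta)$ for which (19) is a relevant, nonregular configuration of excess $e$ with $|\beta'-\beta|\le1/p$. By (18), it suffices to bound the expected integral over $\mathcal B$ of a polynomial in $p,|\theta|,\hat a,\hat b$.

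Let $R_p=\max(\log p,\|G\|_\infty,\|H\|_\infty)$. On $\mathcal B$, we have $\beta'>-R_p$ because $I\ne\emptyset$. Similarly $\theta_k<R_p$ whenever $J_k\ne\emptyset$, so relevance gives $\max_k\theta_k\le3R_p$. Further,
$$\hat a=\beta'\hat\mu+u\cdot H_I,\qquad \hat b=z\cdot G_J-\beta\hat\mu,$$
and therefore
$$\hat a+\hat b\le|G|+|H|+1.\tag{20}$$
Since $\beta'\le R_p+\hat a$ and $-\theta_k\le R_p+\hat b$, all the variables are $O(\sqrt p\,R_p)$. The integral over $\mathcal B$ is thus at most a polynomial in $p$ and $R_p$.

Let $\Omega$ be the event that $R_p=\log p$ and that the empirical distribution functions of $H$ and of each block of $G$ are uniformly within $p^{-1/3}$ of $\Phi$. By Gaussian tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\Omega^c)$ decays faster than every power of $p$. By the Cauchy–Schwarz inequality, it remains to show that $\mathcal B$ is empty on $\Omega$.

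Suppose that $\Omega$ holds and $(\beta',\theta)\in\mathcal B$. Integration by parts gives $|G|+|H|\le C\sqrt p$. At least one third of the entries of $H$, and of each block of $G$, are positive. Hence (20) forces $\beta'\le C$ and $\theta_k\ge-C$. Another integration by parts now shows that all the differences in Definition 5.1 are $O(p^{-1/3}\log^2p)$.

Since $\beta\hat\mu=z\cdot\Pi_J\theta$, either $\beta\ge0$ or $\min_k\theta_k<0$. So one of $|I|,|J|$ is at least $cp$, and hence both are. This forces $\beta\ge-C$ and $\min_k\theta_k\le C$. It follows that $\hat\mu\ge c\sqrt p$ and $|t|\le C\log p$. For sufficiently large $C_0$, the configuration is regular, a contradiction.

(ii) The parameters are bounded, since $|\theta_k-\theta_n|\le|t|$. Along a subsequence on which they converge, regularity gives convergence of all the listed quantities, and $\ell=\sum_k\ell_k$. The identity $\beta\hat\mu=z\cdot\Pi_J\theta$ becomes $\beta\mu=\boldsymbol\nu\cdot\theta$. By (3), this reads $(a+b)(1-\ell/(ab))=0$. Thus (4) holds, and Theorem 3.1 identifies the limit. □

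The next result removes the dependence on the excess. Put $\Xi=(\sum X_i,\sum X_i^2)$, and let $\Lambda_e^*$ be the image of $\Lambda_e$ under $(J,\Xi,Y,\theta)$. These data determine $\beta$ and $t$, and they determine whether the configuration is regular.

**Theorem 5.2.** On the regular set, $d\Lambda_e^*/d\Lambda_0^*\to1$ uniformly.

**Proof.** Let $\omega_i$ be the density of the image of Lebesgue measure on $(0,\infty)^i$ under $X\mapsto\Xi$. By (9), the ratio in question is
$$\frac{\binom p{l-e}}{\binom pl}\left(\frac{\Phi(-\beta)}{\varphi(\beta)}\right)^e\frac{\omega_{l-e}(\Xi)}{\omega_l(\Xi)}.\tag{21}$$
It suffices to consider sequences along which $\beta$ converges. The product of the first two factors then tends to $(\Phi(\beta)/\varphi(\beta))^e$.

Consider the probability densities $\exp(\vartheta_1\xi+\vartheta_2\xi^2)/\mathcal Z(\vartheta)$ on $(0,\infty)$. At $\vartheta=(\beta,-1/2)$, we have $\mathcal Z=\Phi(\beta)/\varphi(\beta)$, and the mean of $(\xi,\xi^2)$ is $\lim\Xi/l$. The derivative of the mean with respect to $\vartheta$ is a nonsingular covariance matrix. We may therefore choose $\vartheta\to(\beta,-1/2)$ so that the mean is exactly $\Xi/l$.

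If $g_i$ is the density of a sum of $i$ independent copies of $(\xi,\xi^2)$, then
$$\omega_i(\Xi)=\mathcal Z(\vartheta)^i\exp(-\vartheta\cdot\Xi)\,g_i(\Xi).$$
The local central limit theorem applies uniformly for $\vartheta$ near its limit. Indeed, the third moments are bounded and the covariance matrices are uniformly nonsingular. The characteristic functions have modulus less than one off the origin and, by van der Corput's lemma, decay uniformly like a negative power.

For $i=l$ and $i=l-e$, the point $\Xi$ is within $O(1)$ of the mean of the sum. Hence $g_{l-e}(\Xi)/g_l(\Xi)\to1$, and the last factor in (21) tends to $(\varphi(\beta)/\Phi(\beta))^e$. □

**Theorem 5.3.** (i) For every configuration, the weights $w_*$ and $w_e$ are at most $C(p+|\theta|+\hat a)^C$.

(ii) For regular configurations,
$$w_*\ge c\sqrt p,\qquad w_e\le Cp^{(3d+1)/2}\big(\exp(-c|t|^2)+p^{-1/10}\big).$$

(iii) There are positive continuous functions $\varpi,\lambda_0,\dots,\lambda_d$ with $\sum_e\lambda_e=\lambda$ such that, uniformly over regular configurations with $t$ in a fixed bounded set,
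$$w_*=\sqrt p\,\big(\varpi(t)+o(1)\big),\qquad w_e=p^{(3d+1)/2}\big(\lambda_e(t)\varpi(t)+o(1)\big).$$

**Proof.** For $l\le n+1$, both $\det K$ and $\det K\det D$ are determinants of bounded order, and (i) is immediate. Let $l\ge n+2$. Rotating the rank-one mean in (11) into a single entry gives
$$\frac{\mathbb E'(\det K)^2}{(l-1)!}=1+\frac{l-\hat\mu^2}{l-1}\,|g|^2.\tag{22}$$
This proves the bounds on $w_*$.

*Reduction to matrices of order $n$.* Assume that $J$ meets every block. Choose an $n$-dimensional subspace $V\subset z^\perp$ containing $g$ and the range of $\mathcal E$, and identify it isometrically with $R^n$. The restriction $K_0$ of $K$ to the orthogonal complement of $V$ in $z^\perp$ is standard Gaussian. Hence
$$\mathbb E'\det(K_0^TK_0)=(l-1)!/n!.$$

Let the columns of $Q$ be a uniformly chosen orthonormal basis of the orthogonal complement of the range of $K_0$ in $u^\perp$. By rotational invariance, $Q$ is a uniform $n$-frame in $u^\perp$, independent of $K_0^TK_0$. Put
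$$W=Q^TK|_V=Z_n-(Q^T\mathbf 1)g^T,$$
where $Z_n$ is standard Gaussian and independent of $(K_0,Q)$. Then
$$(\det K)^2=\det(K_0^TK_0)(\det W)^2,\qquad K^{-T}\mathcal E=QW^{-T}\mathcal E.\tag{23}$$

Multiply the rows of $D$ indexed by $I^0$ by $\sqrt l$, which does not change $\chi$. The resulting matrix is
$$D'=(PW^{-T}+U)\mathcal E .$$
For $i\in I^0$, the corresponding row of $P$ is $\sqrt l$ times the $i$th row of $Q$, and that of $U$ is zero. For $j\in J^0$, the row of $P$ is $-(M_{I'j}-v_{k(j)}\mathbf 1)^TQ$. The row of $U$ is the functional that averages over $J_{k(j)}$, whose norm is at most $l_{k(j)}^{-1/2}$. Thus
$$\frac{\mathbb E'[(\det K)^2|\det D|\chi]}{(l-1)!}=\frac{l^{-e/2}}{n!}\,\mathbb E'[(\det W)^2|\det D'|\chi].\tag{24}$$

*Bounds.* The product $\det W\det D'$ is a block determinant, hence a polynomial in the entries of $W,P,U,\mathcal E$. All fixed moments of $Q^T\mathbf 1$, and of the rows of $\sqrt l\,Q$, are bounded. Writing $\mathcal E$ as an isometry times $(\mathcal E^T\mathcal E)^{1/2}$, we see that (24) is at most
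$$C\,l^{-e/2}(1+|g|+|v|)^C\sqrt{\det\mathcal E^T\mathcal E}.\tag{25}$$
The matrix $\mathcal E^T\mathcal E$ represents the form $\sum_kl_k\eta_k^2$ on $\hat\alpha^\perp$. Therefore
$$\det\mathcal E^T\mathcal E=\Big(\prod_kl_k\Big)\sum_k\frac{\hat\alpha_k^2}{l_k}\le\hat\nu^{-2}\prod_kl_k,$$
where the inequality is Cauchy–Schwarz in each block. This proves (i).

For a regular configuration, $|\theta|\le C\log^2p$ and $l_k/p\le C\Phi(-\theta_k)+p^{-1/5}$. Hence $|v|$ and $|g|^2\le\sum_kl_k\theta_k^2/\hat\mu^2$ are bounded. So are the ratios $\varphi/\Phi$ in (14). Since $\max_k\theta_k\ge c|t|-C_0$,
$$\min_kl_k/p\le C\exp(-c|t|^2)+p^{-1/5}.$$
The sum in (14) has $O(p^d)$ terms, so (25) gives (ii).

*Limits.* Consider regular configurations with $t$ convergent. Pass to a subsequence on which $g$ and $\mathcal E/\sqrt p$ converge, to $g_\infty$ and $\mathcal E_\infty$, and put $\Sigma=\mathrm{Id}+\tau^2g_\infty g_\infty^T$. By Theorem 5.1(ii),
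$$|g_\infty|^2=\bar v^TL\bar v-\beta^2,\qquad g_\infty\cdot\mathcal E_\infty h=\bar v^TL\eta,\qquad|\mathcal E_\infty h|^2=\eta^TL\eta .$$
Comparison with (6) gives
$$\mathcal E_\infty^T\Sigma^{-1}\mathcal E_\infty=\mathcal Q.\tag{26}$$
By (12) and (22), the assertion for $w_*$ holds with $\varpi=\nu\mu^{-d}\det\Sigma$.

The coordinate vectors indexed by $I^0$ lie in $u^\perp$. They are asymptotically orthogonal to $(\mathbf 1-\hat\mu u)/\sqrt l$, whose norm tends to $\tau$. The normal limit for finitely many coordinates of a uniform frame now shows that
$$(W,P)\Rightarrow(Z_n\Sigma^{1/2},P_\infty),$$
where $Z_n$ and $P_\infty$ are independent standard Gaussian matrices. Also $U\to0$. The limit of $D'/\sqrt p$ has a density, so $\chi$ is almost surely continuous there. The polynomial bounds give uniform integrability, and we may pass to the limit in (24).

Among the $2^d$ sign changes of the rows of $P_\infty$, exactly one gives $\chi=1$. So $\chi$ contributes the factor $2^{-d}$. Let
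$$\delta=2^{d/2}\Gamma(n/2)/\sqrt\pi,$$
the mean absolute determinant of a standard Gaussian matrix of order $d$. By (26), averaging $|\det(P_\infty Z_n^{-T}\Sigma^{-1/2}\mathcal E_\infty)|$ over $P_\infty$ gives
$$\delta\sqrt{\det\mathcal Q}\;|Z_n\zeta|/|\det Z_n|,$$
where $\zeta$ is a unit normal to the range of $\Sigma^{-1/2}\mathcal E_\infty$. Gram–Schmidt orthogonalization gives $\mathbb E(|\det Z_n|\,|Z_n\zeta|)=n\delta$. Hence (24) is asymptotic to
$$l^{-e/2}p^{d/2}\,\frac{2^{-d}\delta^2}{d!}\,\det\Sigma\,\sqrt{\det\mathcal Q}.$$

Asymptotically, there are $p\Phi(-\beta)$ rows outside $I$, and $p\kappa\Phi(\theta_k)$ columns outside $J$ in block $k$. Summing over $I^0,J^0$, and using $a/\sqrt\ell=\sqrt{a/b}$, proves the assertion for $w_e$ with
$$\lambda_e=\frac{2^{-d}\delta^2}{d!}\,\mu^d\sqrt{\det\mathcal Q}\ \frac{\big(\sqrt{a/b}\,\varphi(\beta)\big)^e}{e!}\,\frac{\big(\kappa\sum_k\varphi(\theta_k)\big)^{d-e}}{(d-e)!}.$$
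Since $2^{-d}\delta^2/(d!)^2=c_n$, the binomial theorem and (5) give $\sum_e\lambda_e=\lambda$. The limits are continuous functions of $t$ alone, so the convergence is uniform on bounded sets. □

**Proof of Theorem 3.2.** Start from (15). The weights $w_e$ vanish off the relevant configurations. By Theorems 5.1(i) and 5.3(i), the nonregular configurations contribute $o(1)$.

Fix $T$. By Theorems 5.2 and 5.3(iii), the regular configurations with $|t|\le T$ contribute
$$p^{3d/2}\int_{\text{regular},\ |t|\le T}\big[\psi(\alpha(t))\lambda(t)+o(1)\big]\,w_*\,d\Lambda_0 .$$
The $t$-marginal of $w_*\Lambda_0$ is Lebesgue measure, and its nonregular part over $|t|\le T$ has mass $o(1)$. After division by $p^{3d/2}$, this contribution therefore tends to
$$\int_{|t|\le T}\psi(\alpha(t))\lambda(t)\,dt .$$

In the same way, Theorems 5.2 and 5.3(ii) bound the normalized contribution of the remaining regular configurations by
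$$C\|\psi\|_\infty\int_{T<|t|\le\log^2p}\big(\exp(-c|t|^2)+p^{-1/10}\big)\,dt .$$
This tends to zero when first $p\to\infty$ and then $T\to\infty$. The same bound with $T=0$ and $\psi=1$ shows that $\lambda$ is integrable.

We have proved (8) with the normals of the bounded facets in place of $\mathcal A$. Apply this to each subgame with at least two criteria, and recall that $F_{\mathcal K}=1$ when $|\mathcal K|=1$. Then (1) gives
$$\mathbb E(N-F)\le C\sum_{r=1}^dp^{\,r+3(d-r)/2}=O(p^{(3d-1)/2}).$$
The set $\mathcal A$ consists of the $F$ facet normals and $N-F$ other vectors, so (8) follows. □

**Proof of Theorem 3.3.** (i) By Theorems 4.2(ii), 5.1, and 5.3(i), for every $T$,
$$\int_{|t|\le T}\mathbb E\min\big(1,|\rho_p(t)-\rho(t)|\big)\,dt\to0 .$$
Both $\rho_p$ and $\rho$ are 1-Lipschitz for the maximum norm. This gives uniform convergence in probability on compact sets.

(ii) The upper bound follows from Markov's inequality. For the lower bound, choose $t$ uniformly in the unit ball, independently of $M$, and use Theorem 4.2(ii). With probability tending to one, the configuration is regular. Then all $l_k\ge cp$, so the boundary point belonging to $t$ lies on a bounded facet. Condition on such a configuration.

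Take another point of this facet, at displacement $\eta(h)$, and put $\zeta=W^{-T}\mathcal Eh$. By (23), the displacement of $x$ is $Q\zeta-(\mathbf 1\cdot Q\zeta)x$. Feasibility for a column $j\notin J$ gives
$$(Q^TM_{Ij})\cdot\zeta\le s_j+\eta_{k(j)}+(v_{k(j)}-s_j)(\mathbf 1\cdot Q\zeta),\tag{27}$$
where $s_j=(\theta_{k(j)}-u\cdot M_{Ij})/\hat\mu$.

The quantities $\|W\|$ and $|Q^T\mathbf 1|$ remain bounded in probability after reweighting by $(\det K)^2$, by (23) and the moment bounds above. Also $|\eta_k|\le\|W\||\zeta|/\sqrt{l_k}$. Fix $B$. For the columns with $s_j\le Bp^{-3/2}$, the right side of (27) is thus at most $Bp^{-3/2}+|\zeta|/2$, simultaneously for all $h$, with probability tending to one.

The number of these columns is a sum of independent indicators with mean at least $cB$. Their vectors $Q^TM_{Ij}$ are independent standard normal vectors in $R^n$, independent of the $s_j$. For large $B$, their convex hull contains the unit ball with probability close to one. In that case (27) gives $|\zeta|\le2Bp^{-3/2}$, and so
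$$\sqrt p\,|h|\le C|\mathcal Eh|\le CB\|W\|p^{-3/2}.$$

Given $\varepsilon$, there is therefore $B'$ such that, for large $p$ and with probability at least $1-\varepsilon/4$, the point $t$ belongs to a bounded facet of diameter at most $B'p^{-3/2}$ in the $t$-coordinates. By Markov's inequality, such facets cover half of the unit ball with probability at least $1-\varepsilon/2$. Comparing volumes gives $N\ge F\ge c\,(B')^{-d}p^{3d/2}$ on this event. □

**Remark 5.1.** If $\chi$ is omitted from (14), formula (15) counts each facet once for each of its vertices, and the limit is multiplied by $2^d$. Thus the expected number of incidences between bounded facets and their vertices is asymptotic to $2^{n-1}\,\mathbb EN$.

## 6. Example

Let $p=nq$, so that $\kappa=1/n$. At $t=0$, the solution of (4) is $\beta=0$, $\theta=0$. Then
$$a=b=2^{-1/2},\qquad\mu=\nu=\pi^{-1/2},\qquad\ell_k=\frac1{2n},\qquad\alpha=(1/n,\dots,1/n).$$
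The bracket in (7) equals $2^{1/4}/\pi$, and (5) gives
$$\det\nabla^2\rho(0)=n^{-1}(\sqrt2\,n)^{-d}.$$

By Theorem 3.1, the map $t\mapsto(\alpha_1,\dots,\alpha_d)$ is a diffeomorphism onto its image. In these coordinates, the limit measure in (8) has density $\lambda/\det\nabla^2\rho$. At equal weights, this density is
$$c_n\sqrt n\,\big(\sqrt{2n}/\pi\big)^{n-1}.$$
It equals $2\sqrt2/\pi^2\approx0.287$ for two criteria, and $3\sqrt3/(8\pi^2)\approx0.066$ for three.

For instance, consider a bicriterion game with twice as many rows as columns. Fix a short interval of values of $\alpha_1$, of length $\varepsilon$ and centered at $1/2$. For large $p$, it contains on average about $0.287\,\varepsilon\,p^{3/2}$ weights, none of which can be omitted without losing a POSS.

## 7. Conclusions

For large games with proportional dimensions and a fixed number of independent Gaussian criteria, the finite list of scalarizations whose existence was proved in Ref. 4 has been described quantitatively. Its least length is of order $p^{3(n-1)/2}$ in probability. Its expected length and its mean distribution have explicit asymptotic forms, determined by the two equations (4).

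We have not proved that $N/p^{3(n-1)/2}$ itself converges in probability to the constant in Theorem 3.2. The proofs also use the independence of the criteria and the rotational invariance of the normal law, so correlated criteria and other payoff distributions remain open.

## References

1. BLACKWELL, D., *An Analog of the Minimax Theorem for Vector Payoffs*, Pacific Journal of Mathematics, Vol. 6, pp. 1–8, 1956.
2. SHAPLEY, L. S., *Equilibrium Points in Games with Vector Payoffs*, Naval Research Logistics Quarterly, Vol. 6, pp. 57–61, 1959.
3. GHOSE, D., and PRASAD, U. R., *Solution Concepts in Two-Person Multicriteria Games*, Journal of Optimization Theory and Applications, Vol. 63, pp. 167–189, 1989.
4. GHOSE, D., *A Necessary and Sufficient Condition for Pareto-Optimal Security Strategies in Multicriteria Matrix Games*, Journal of Optimization Theory and Applications, Vol. 68, No. 3, 1991.
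5. FERNÁNDEZ, F. R., and PUERTO, J., *Vector Linear Programming in Zero-Sum Multicriteria Matrix Games*, Journal of Optimization Theory and Applications, Vol. 89, pp. 115–127, 1996.
6. HAMEL, A. H., and LÖHNE, A., *A Set Optimization Approach to Zero-Sum Matrix Games with Multi-Dimensional Payoffs*, arXiv:1701.08514, 2017.
7. MURTY, K. G., *Computational Complexity of Parametric Linear Programming*, Mathematical Programming, Vol. 19, pp. 213–219, 1980.
8. BORGWARDT, K. H., *The Simplex Method: A Probabilistic Analysis*, Springer, Berlin, Germany, 1987.
9. KÜFER, K. H., *On the Asymptotic Average Number of Efficient Vertices in Multiple Objective Linear Programming*, Journal of Complexity, Vol. 14, pp. 333–377, 1998.
10. HAIMOVICH, M., *The Simplex Algorithm Is Very Good! On the Expected Number of Pivot Steps and Related Properties of Random Linear Programs*, Report, Columbia University, 1983.
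11. SPIELMAN, D. A., and TENG, S. H., *Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time*, Journal of the ACM, Vol. 51, pp. 385–463, 2004.
12. HUIBERTS, S., LEE, Y. T., and ZHANG, X., *Upper and Lower Bounds on the Smoothed Complexity of the Simplex Method*, arXiv:2211.11860, 2022.
13. BACH, E., and HUIBERTS, S., *Optimal Smoothed Analysis of the Simplex Method*, arXiv:2504.04197, 2025.
14. BERG, J., and ENGEL, A., *Matrix Games, Mixed Strategies, and Statistical Mechanics*, Physical Review Letters, Vol. 81, pp. 4999–5002, 1998.
15. COSSON, R., and MASSOULIÉ, L., *The Value of Random Zero-Sum Games*, arXiv:2601.07759, 2026.
16. ZHOU, H., *Equilibrium Fluctuations and Exact Ties in Random Matrix Games*, arXiv:2611.38719, 2026.
17. GORDON, Y., *Some Inequalities for Gaussian Processes and Applications*, Israel Journal of Mathematics, Vol. 50, pp. 265–289, 1985.
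18. SCHNEIDER, R., and WEIL, W., *Stochastic and Integral Geometry*, Springer, Berlin, Germany, 2008.
19. AZAÏS, J. M., and WSCHEBOR, M., *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken, New Jersey, 2009.
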